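\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A short proof that the matrix equation
$X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q$ with $Q>0$ has a unique positive definite solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q$ be a positive definite matrix and let $A_1,\dots,A_m$ be arbitrary complex
matrices of the same size. It is known that $X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q$ has
exactly one positive definite solution, and that the fixed point iteration converges
to it from every positive definite starting matrix. We prove all of this by one
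induction, based on the identity $Y^{-1}-X^{-1}=X^{-1}(X-Y)Y^{-1}$ and the triangle
inequality. The proof needs no monotonicity of the inverse, no auxiliary metric and
no fixed point theorem. The same induction gives the best convergence factor valid
for all equations with $\sum_{i=1}^{m}A_i^*Q^{-1}A_i\le cQ$, where $c>0$ is given.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The subject of this note is the nonlinear matrix equation
\begin{equation}\label{eq:main}
X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q .
\end{equation}
All matrices are complex and $n\times n$. Throughout, $Q$ is Hermitian positive
definite, and nothing is assumed about $A_1,\dots,A_m$. The main theorem of Li
\cite[Theorem 3.2]{Li}, on which the perturbation analysis in that paper rests, says
that Eq.~\eqref{eq:main} has a unique positive definite solution and that the fixed
point iteration converges to it from any positive definite start. Our aim is a
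simpler proof of this theorem.

The case $m=1$ was treated by Ferrante and Levy \cite{FL}. Ran and Reurings \cite{RR}
obtained existence and uniqueness for an equation from interpolation theory that
includes Eq.~\eqref{eq:main}. We know of three routes to the full theorem.
The first uses the matrix order. Li \cite{Li} proves a scaling inequality for the
square of the iteration map, identifies the limits of the monotone even and odd
iterates of $Q$ by an extremal argument, and squeezes every other orbit between them.
Related arguments appear in \cite{DLT,LZ}.
The second, which is the shortest of the three, applies Banach's theorem in the
Thompson metric \cite{Th}. Lim \cite{Lim} used it with exponents of modulus less than
one in place of $-1$. For the exponent $-1$ one also needs that adding $Q$ is a strict
contraction on bounded sets; see Lee and Lim \cite{LL}.
The third is due to Helton, Rashidi Far and Speicher \cite[Theorem 2.1]{HRS}, who
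derive a more general result from the Earle--Hamilton theorem on holomorphic maps.

The proof below estimates the difference of two orbits on a pair of test vectors.
Each step of the iteration replaces these vectors by new ones, whose total weight is
smaller by exactly the contribution of $Q$. The device of combining the resolvent
identity with a weight supplied by the equation comes from random matrix theory. The
closest argument we know is that of Louart and Couillet
\cite[Lemma 3.2 and Theorem 3.15]{LC}. For a different equation, with a diagonal
unknown $\Delta$, they contract the quantity
$\|(\Delta-\Delta')/\sqrt{\Delta\Delta'}\|$ by the Cauchy--Schwarz inequality and then
sum the increments of an orbit. Quantities of the same kind are used by Ajanki,
Erd\H{o}s and Kr\"uger \cite{AEK} for vector equations and by Belinschi and Vinnikov
\cite{BV} on noncommutative domains. Our contribution is the additive inequality
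\eqref{eq:key}, a form of this idea that propagates for Eq.~\eqref{eq:main} by
substitution and the triangle inequality. No result of the papers cited is used in
the proofs.

Section 2 records the substitution, and Section 3 proves the theorem. Section 4,
which is not needed for the theorem, changes the weight to obtain a sharp rate of
convergence.

We write $A^*$ for the conjugate transpose, $I$ for the identity, and $\|\cdot\|$ for
the Euclidean norm of a vector or the spectral norm of a matrix. For Hermitian
matrices, $\lambda_{\min}$ is the least eigenvalue, and $X\ge Y$ (or $X>Y$) means that
$X-Y$ is positive semidefinite (or definite). For $X>0$ we put
\[
F(X)=Q+\sum_{i=1}^{m}A_i^*X^{-1}A_i .
\]
Thus $F(X)\ge Q$, and Eq.~\eqref{eq:main} reads $X=F(X)$.

\section{Preliminaries}

\begin{lemma}\label{lem:id}
Let $X,Y>0$ and $u,v\in\mathbb C^n$. Put $u_i=X^{-1}A_iu$ and $v_i=Y^{-1}A_iv$. Then
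\begin{gather}
\sum_{i=1}^{m}u_i^*(X-Y)v_i=u^*\bigl(F(Y)-F(X)\bigr)v,\label{eq:diff}\\
\sum_{i=1}^{m}u_i^*Xu_i=u^*\bigl(F(X)-Q\bigr)u,\qquad
\sum_{i=1}^{m}v_i^*Yv_i=v^*\bigl(F(Y)-Q\bigr)v.\label{eq:weight}
\end{gather}
\end{lemma}

\begin{proof}
Substitute for $u_i$ and $v_i$, and use $X^{-1}(X-Y)Y^{-1}=Y^{-1}-X^{-1}$,
$X^{-1}XX^{-1}=X^{-1}$ and $Y^{-1}YY^{-1}=Y^{-1}$.
\end{proof}

\section{The positive definite solution of Eq.~(1.1)}

\begin{theorem}\label{thm:main}
Let $Q>0$ and let $A_1,\dots,A_m$ be arbitrary. Then Eq.~\eqref{eq:main} has exactly
one positive definite solution $X$, and every sequence
\begin{equation}\label{eq:iter}
X_0>0,\qquad X_{k+1}=Q+\sum_{i=1}^{m}A_i^*X_k^{-1}A_i,\quad k=0,1,2,\dots,
\end{equation}
converges to $X$.
\end{theorem}

All three assertions come from the following lemma.

\begin{lemma}\label{lem:key}
If $\{X_k\}$ and $\{Y_k\}$ are two sequences of the form \eqref{eq:iter}, then
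$\|X_k-Y_k\|=O(q^k)$ for some $q\in(0,1)$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $X_k\ge Q$, so
$\|X_k^{-1}\|=1/\lambda_{\min}(X_k)\le1/\lambda_{\min}(Q)$. By \eqref{eq:iter},
$\{X_k\}$ is therefore bounded, and so is $\{Y_k\}$. Since $Q>0$, we can fix
$q\in(0,1)$ so close to $1$ that $(1-q)X_k\le Q$ and $(1-q)Y_k\le Q$ for all $k$,
that is,
\begin{equation}\label{eq:q}
X_k-Q\le qX_k,\qquad Y_k-Q\le qY_k .
\end{equation}
We claim that there is a constant $C\ge0$ such that, for every $k$,
\begin{equation}\label{eq:key}
|u^*(X_k-Y_k)v|\le Cq^k\,(u^*X_ku+v^*Y_kv)\qquad\text{for all }u,v\in\mathbb C^n .
\end{equation}
For $k=0$ any large $C$ will do, because $X_0,Y_0>0$ and
$\|u\|\|v\|\le\|u\|^2+\|v\|^2$. Suppose that \eqref{eq:key} holds for $k$, and apply
it to $u_i=X_k^{-1}A_iu$ and $v_i=Y_k^{-1}A_iv$. By Lemma~\ref{lem:id} and
\eqref{eq:q},
\begin{align*}
|u^*(X_{k+1}-Y_{k+1})v|
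&=\Bigl|\sum_{i=1}^{m}u_i^*(X_k-Y_k)v_i\Bigr|
 \le Cq^k\sum_{i=1}^{m}(u_i^*X_ku_i+v_i^*Y_kv_i)\\
&=Cq^k\bigl(u^*(X_{k+1}-Q)u+v^*(Y_{k+1}-Q)v\bigr)\\
&\le Cq^{k+1}(u^*X_{k+1}u+v^*Y_{k+1}v).
\end{align*}
This proves \eqref{eq:key}. As both sequences are bounded, the lemma follows on
taking the maximum over unit vectors $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\{X_k\}$ be any sequence \eqref{eq:iter}. Lemma~\ref{lem:key} with $Y_k=X_{k+1}$
gives $\sum_k\|X_{k+1}-X_k\|<\infty$. Hence $X_k$ tends to a limit $X\ge Q$, and
$X=F(X)$ by continuity. If $Y$ is any positive definite solution,
Lemma~\ref{lem:key} with the constant sequence $Y_k=Y$ gives $X_k\to Y$. So $Y=X$.
\end{proof}

\begin{rem}
As in the proofs by order and by metric, the gain at each step arises because $Q$
makes up a fixed fraction of every iterate. The saving lies in how this fact is used.
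The proof by the Thompson metric
$d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$ needs the following before Banach's theorem
applies:
\begin{enumerate}
\item[(1)] $d$ is a complete metric that induces the usual topology;
\item[(2)] inversion reverses the matrix order, and hence preserves $d$;
\item[(3)] sums and invertible congruences do not increase $d$, with an adjustment
for singular $A_i$;
\item[(4)] adding $Q$ contracts $d$ by a uniform factor on a bounded set, which is an
inequality between logarithms.
\end{enumerate}
Here (1) is absent, because limits are taken in the norm. The identities of
Lemma~\ref{lem:id} replace (2) and (3), and \eqref{eq:q} is used as it stands in place
of (4). Compared with \cite{Li}, there is no scaling lemma for $F\circ F$, no
splitting into even and odd iterates, no extremal argument and no special starting
matrix.
\end{rem}

\section{Rate of convergence}

The weights $X_k$ and $Y_k$ on the right of \eqref{eq:key} were chosen for brevity.
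Adding a quadratic term to them gives an explicit convergence factor.

\begin{theorem}\label{thm:rate}
Let $Q>0$, let $c>0$ satisfy $\sum_{i=1}^{m}A_i^*Q^{-1}A_i\le cQ$, and put
\[
\rho=\frac{\sqrt{1+4c}-1}{\sqrt{1+4c}+1}.
\]
If $X$ is the positive definite solution of Eq.~\eqref{eq:main}, then every sequence
\eqref{eq:iter} satisfies $\|X_k-X\|=O(\rho^k)$. The implied constant may depend on
$X_0$, on $c$ and on the coefficients.
\end{theorem}

\begin{proof}
For $Z>0$ let $N(Z)=ZQ^{-1}Z+2cZ$, which is positive definite. Since
$\rho=c(1-\rho)^2$, every $W>0$ satisfies
\[
\rho N(W)-(2cW-cQ)=c\,\bigl((1-\rho)W-Q\bigr)Q^{-1}\bigl((1-\rho)W-Q\bigr)\ge0 .
\]
Taking $W=F(Z)$, we get
\begin{equation}\label{eq:N}
\begin{split}
\sum_{i=1}^{m}A_i^*Z^{-1}N(Z)Z^{-1}A_i
&=\sum_{i=1}^{m}A_i^*Q^{-1}A_i+2c\bigl(F(Z)-Q\bigr)\\
&\le 2cF(Z)-cQ\le\rho N(F(Z)).
\end{split}
\end{equation}
Choose $C\ge0$ so that
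\[
|u^*(X_k-X)v|\le C\rho^k\bigl(u^*N(X_k)u+v^*N(X)v\bigr)
\qquad\text{for all }u,v\in\mathbb C^n
\]
holds for $k=0$. Suppose that it holds for $k$, and put $u_i=X_k^{-1}A_iu$ and
$v_i=X^{-1}A_iv$. Then \eqref{eq:diff}, followed by \eqref{eq:N} for $Z=X_k$ and for
$Z=X$, gives
\begin{align*}
|u^*(X_{k+1}-X)v|
&\le C\rho^k\sum_{i=1}^{m}\bigl(u_i^*N(X_k)u_i+v_i^*N(X)v_i\bigr)\\
&\le C\rho^{k+1}\bigl(u^*N(X_{k+1})u+v^*N(X)v\bigr).
\end{align*}
So the inequality holds for all $k$. The sequence $\{N(X_k)\}$ is bounded, and the
maximum over unit vectors gives the result.
\end{proof}

\begin{example}
Let $c>0$, $n=m=1$, $Q=1$ and $A_1=\sqrt c$. The positive solution is
$x=(1+\sqrt{1+4c})/2$. If $x_0>0$ and $x_0\ne x$, then $x_k\ne x$ for all $k$, and
\[
\frac{|x_{k+1}-x|}{|x_k-x|}=\frac{c}{x\,x_k}\longrightarrow\frac{c}{x^2}=\rho .
\]
Thus $\rho$ in Theorem~\ref{thm:rate} cannot be replaced by a smaller positive number
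that depends only on $c$.
\end{example}

\end{document}
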